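\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{\widehat f_N}
\newcommand{\gh}{\widehat g_N}
\newcommand{\Lh}{\widehat\Lambda}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\step}[1]{\par\medskip\noindent #1.\ }
\newcommand{\pf}[1]{\noindent\textbf{Proof of Lemma \ref{#1}.}}

\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}

\begin{document}

\begin{center}
{\Large\bf EXACT SPARSITY AND LIMIT LAW OF\\[8pt]
LINEAR PROGRAMMING FRONTIER ESTIMATES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
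\bigskip

\noindent{\bf Abstract}\\

\noindent Bouchard, Girard, Iouditski and Nazin estimate a frontier by the
nonnegative combination of kernels which has least area among those lying above
the sample. They observed that few coefficients are nonzero, and that the error
is close to that of a trigonometric linear program. We prove both observations
in sharp form and find the limit law of the estimate. The results hold in every
dimension, for undersmoothing bandwidths and for a class of kernels containing
the Gaussian. With $N$ points, one input and a Gaussian kernel of bandwidth $h$,
the number of support vectors is equivalent to $\sqrt{2\log(Nh)}/(\pi h)$,
whatever the frontier and the sampling density. The rescaled error converges to
a universal process, the highest stationary band-limited function lying below a
Poisson point process, whose existence and uniqueness we establish. This gives
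the exact asymptotic $L_1$ error. For uniform samples it also gives confidence
intervals normalized by the number of support vectors, and shows that the kernel
and trigonometric estimates coincide to first order.

\section{Introduction}

Suppose that $N$ independent points are drawn from
\[
S\triangleq\{(x,y):\ x\in\Omega,\ 0\le y\le f(x)\},\qquad \Omega\triangleq[0,1]^d .
\]
The problem of recovering $f$ goes back to {\sc Geffroy}~\cite{Gef}. In
econometrics $f$ is a production frontier. Rates of convergence are well
understood. When the density jumps at the frontier and $f$ has smoothness
$\beta$, the minimax $L_1$ rate is $N^{-\beta/(\beta+d)}$ ({\sc Korostelev} \&
{\sc Tsybakov}~\cite{KT}), and adaptive methods are available ({\sc Jirak}
{\it et al}~\cite{JMR}).

Limit distributions have been obtained mainly for three kinds of estimates. The
first are explicit functions of local extreme values ({\sc Girard} \&
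{\sc Jacob}~\cite{GJ}). The second are hulls of the sample ({\sc Gijbels}
{\it et al}~\cite{GMPS}, {\sc Kneip} {\it et al}~\cite{KSW}). The third solve a
linear program with a fixed number of unknowns, either globally or in a moving
window ({\sc Hall} {\it et al}~\cite{HPS}, {\sc Knight}~\cite{Kni},
{\sc Chernozhukov}~\cite{Che}).

The estimate of {\sc Bouchard} {\it et al}~\cite{BGIN} is of none of these kinds.
It places a kernel at each observation and determines all $N$ weights by a single
linear program. For $d=1$ and Lipschitz $f$, its $L_1$ error is shown
in~\cite{BGIN} to be $O((\log N/N)^{1/4})$ for a suitable bandwidth. Two further
properties appear there in simulations. Only a few weights are nonzero, and the
error is close to that of the Fourier estimate of {\sc Barron}
{\it et al}~\cite{BBM}. Later, {\sc Girard} {\it et al}~\cite{GIN} and
{\sc Nazin} \& {\sc Girard}~\cite{NG} added derivative constraints to the program
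and reached the minimax rate up to a logarithm for $\beta\le2$. We know of no
published bound on the number of nonzero weights, and of no limit distribution,
for any of these estimates.

This paper gives the first order asymptotics of the original estimate, with no
added constraint. The mechanism is the following. To produce a wave of amplitude
$\eps$ and frequency $\xi$, the weights must oscillate with relative amplitude
$\eps/\cF K(h\xi)$, where $\cF K$ is the Fourier transform of the kernel.
Positivity permits this only if $\cF K(h\xi)\gtrsim\eps$. When $\cF K$ decays
fast, positivity thus acts as an ideal low-pass filter. We prove that the
estimate uses exactly one support vector per transmitted frequency, and that its
error solves an infinite linear program in which nothing depends on the model.

Section~\ref{secdef} describes the estimates and the limit program.
Section~\ref{secmain} states the results, and Section~\ref{secnum} compares one of
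them with the simulations of~\cite{BGIN}. The proofs occupy
Section~\ref{secproofs} and the Appendix.

\section{Boundary estimates}\label{secdef}

\subsection{The kernel and Fourier programs}

The observations $(X_i,Y_i)$, $i=1,\dots,N$, are i.i.d.\ with a density $\phi$ on
$S$. Let $K_h\triangleq h^{-d}K(\cdot/h)$. The kernel estimate of~\cite{BGIN} is
$\fh\triangleq\sum_i\alpha_iK_h(\cdot-X_i)$, where $\alpha$ solves
\begin{equation}\label{LP}
\min\ \sum_{i=1}^N\alpha_i\qquad\mbox{subject to}\qquad
\fh(X_i)\ge Y_i,\quad \alpha_i\ge0,\quad i=1,\dots,N .
\end{equation}
If there are several solutions we take the lexicographically smallest, which is a
vertex of the feasible set. The number of support vectors is
$n(\alpha)\triangleq{\rm Card}\{i:\alpha_i>0\}$.

The Fourier estimate $\gh$ of degree $M$ is any minimizer of $\int_\Omega g$
among the real trigonometric polynomials $g$ with frequencies
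$k\in{\mathbb Z}^d$, $|k|\le M$, such that $g(X_i)\ge Y_i$ for all $i$. This is
the competitor studied in~\cite{BGIN}, without its Lipschitz constraint.

\subsection{The limit program}

We write $\cF u(\xi)=\int u(x)e^{-2\pi i\xi\cdot x}dx$. Let $\omega_d$ be the
volume of the unit ball of $\R^d$, and $\B$ the closed centred ball of volume
one. Let $\cE_\rho$ be the space of real continuous functions of polynomial growth
whose Fourier transform is supported in $\rho\B$. Its elements are analytic.

Let $\Pi$ be a Poisson process of unit intensity on $\R^d\times(0,\infty)$. A
point $(x,t)\in\Pi$ has abscissa $x$ and height $t$. A function $u$ {\it lies
below} $\Pi$ if $u(x)\le t$ for all $(x,t)\in\Pi$. A random function $u\in\cE_1$,
possibly defined on an enlarged probability space, is {\it admissible} if it lies
below $\Pi$, if $E|u(0)|<\infty$, and if the law of $(\Pi,u)$ is invariant under
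translations of $\R^d$. The limit program is
\begin{equation}\label{limLP}
\gamma_d\triangleq\sup\{E\,u(0):\ u\mbox{ admissible}\}.
\end{equation}

\subsection{Comparison with other results}

The link between the number of active constraints and the probability of missing a
new point is classical. See {\sc Efron}~\cite{Efr} for convex hulls and
{\sc Campi} \& {\sc Garatti}~\cite{CG} for a general theory. We use this link, but
it determines neither quantity. For support vector classifiers,
{\sc Steinwart}~\cite{Ste} finds the limiting fraction of support vectors, which
does not give their number when this fraction is zero.

The sparsity of (\ref{LP}) is closer to the self-regularization of maximum
likelihood in Gaussian mixtures ({\sc Polyanskiy} \& {\sc Wu}~\cite{PW},
{\sc Jiang}~\cite{Jia}, {\sc Han} {\it et al}~\cite{HSW}). Those papers treat
density estimation and bound the number of atoms up to constant factors.

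Passing to a stationary optimization problem, and proving that near optimal
solutions are near the optimum, follows the approach of {\sc Aldous}~\cite{Ald} to
random assignment. The arguments needed here are different. The main one shows that
a positive quadrature formula with random nodes must use about as many nodes as it
integrates functions (Lemma~\ref{Lquad}). This fails for deterministic nodes, as
Gaussian quadrature shows.

\section{Main results}\label{secmain}

We assume the following about the model.
\begin{itemize}
\item[A1.] For some $\beta>0$, $f$ is the restriction to $\Omega$ of a function on
$\R^d$, still denoted by $f$, with finite H\"older norm of order $\beta$ and
$0<f_{\min}\le f\le f_{\max}$. (Order one means Lipschitz.)
\item[A2.] $\phi$ is continuous and positive on $S$. We put
$\phi_0(x)\triangleq\phi(x,f(x))$.
\end{itemize}
In the uniform case, $\phi=1/C_f$ with $C_f\triangleq\int_\Omega f$. The kernel is
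required to satisfy:
\begin{itemize}
\item[B1.] $K$ is an even, strictly positive Schwartz function with integral one.
\item[B2.] $\cF K>0$, and $-\log\cF K(\xi)\sim b|\xi|^a$ as $|\xi|\to\infty$, for
some $a,b>0$.
\end{itemize}
The standard Gaussian kernel has $a=2$ and $b=2\pi^2$. For $d=1$, the logistic
kernel has $a=1$ and $b=2\pi^2$. Define
\begin{equation}\label{scales}
M\triangleq\frac1h\Big(\frac{\log(Nh^d)}{b}\Big)^{1/a},\qquad
D\triangleq\omega_dM^d,\qquad L\triangleq D^{1/d},\qquad \eps\triangleq D/N .
\end{equation}
The bandwidth $h=h_N$ is non-random and, for some $\tau>0$,
\begin{equation}\label{band}
N^{\tau-1}\le h^d\le N^{-\tau},\qquad N=o(M^{\beta+d}).
\end{equation}
The second condition says that the bias $M^{-\beta}$ is negligible with respect to
$\eps$.

\begin{Theo}\label{Tsparse}
Under A, B and (\ref{band}), $\ E\,|n(\alpha)/D-1|\to0$. In particular, for $d=1$
and the standard Gaussian kernel,
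\begin{equation}\label{gauss}
n(\alpha)=(1+o_P(1))\,\frac{\sqrt{2\log(Nh)}}{\pi h}.
\end{equation}
\end{Theo}

\noindent The number $D$ is the Nyquist density of the band $\{|\xi|\le M\}$
({\sc Landau}~\cite{Lan}). It depends neither on $f$ nor on $\phi$. The next two
theorems describe the error.

\begin{Theo}\label{Tproc}
The supremum (\ref{limLP}) is attained by an almost surely unique admissible
process $U$. This process is a function of $\Pi$ and is ergodic. Moreover
$EU^+(0)=1$, $\ 0\le\gamma_d\le1$, and $U(0)$ has a continuous distribution
function $F_d$.
\end{Theo}

\noindent Since (\ref{LP}) has no correction at the edges of $\Omega$, the error is
measured on $\Omega^\circ\triangleq[h^{1/3},1-h^{1/3}]^d$.

\begin{Theo}\label{Texp}
Under A, B and (\ref{band}), the sample of size $N$ can be constructed jointly with
$\Pi$ in such a way that
\[
\int_{\Omega^\circ}\Big|\,\frac{\phi_0(x)}{\eps}\big(f(x)-\fh(x)\big)-U(Lx)\Big|\,dx
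\longrightarrow0\quad\mbox{in probability.}
\]
\end{Theo}

\begin{Coro}\label{CL1}
Under the same assumptions,
\[
\int_{\Omega^\circ}|\fh-f|=(2-\gamma_d+o_P(1))\,\frac DN\int_\Omega\frac{dx}{\phi_0(x)} .
\]
\end{Coro}

\begin{Coro}\label{Claw}
Under the same assumptions, for every real $t$,
\[
\int_\Omega\Big|P\big\{f(x)-\fh(x)\le t\,\eps/\phi_0(x)\big\}-F_d(t)\Big|\,dx\longrightarrow0 .
\]
In the uniform case this remains true when $\eps/\phi_0(x)$ is replaced by the
statistic $\widehat\eps\triangleq N^{-1}n(\alpha)\sum_i\alpha_i$.
\end{Coro}

\noindent Thus, in the uniform case,
$[\fh(x)+t_1\widehat\eps,\ \fh(x)+t_2\widehat\eps\,]$ is a confidence interval of
asymptotic level $F_d(t_2)-F_d(t_1)$ for all $x$ outside a non-random set of
vanishing measure. Its length is read from the solution of (\ref{LP}). The law $F_d$
can be simulated once for each $d$, being the limit law of the variable $U_L(0)$
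defined in Subsection~\ref{subper}.

\begin{Theo}\label{Tfour}
Assume in addition that $\phi$ is uniform and that $f$ is
${\mathbb Z}^d$-periodic. Let $\gh$ have the degree $M$ given by (\ref{scales}).
Then $\gh$ exists with probability tending to one, and
\[
\int_{\Omega^\circ}|\fh-\gh|\ \Big/\int_{\Omega^\circ}|\fh-f|\ \longrightarrow0
\quad\mbox{in probability.}
\]
\end{Theo}

\noindent{\bf Remark.} The second condition in (\ref{band}) is used only through
(\ref{bias}) below. If $\beta$ is an integer and the derivatives of order $\beta$
of $f$ are uniformly continuous, then (\ref{bias}) also holds when
$N\asymp M^{\beta+d}$. All the results then apply with $\eps$ of the minimax order
$N^{-\beta/(\beta+d)}$.
\medskip

\noindent{\bf Remark.} We do not prove convergence in law at each prescribed $x$,
and we have no closed form for $\gamma_d$ or $F_d$. Compactly supported kernels are
not covered.

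\section{Numerical illustration}\label{secnum}

The table below sets (\ref{gauss}) against the mean numbers of support vectors
reported in~\cite[Table~2]{BGIN} for $N=100$. The kernel is not named there, and we
take it to be standard Gaussian. No constant is fitted.

\begin{center}
\begin{tabular}{|l|cccccc|}
\hline
$h$ & 0.05 & 0.07 & 0.09 & 0.11 & 0.13 & 0.15\\
\hline
mean of $n(\alpha)$ in \cite{BGIN} & 13.70 & 9.89 & 7.35 & 5.82 & 4.69 & 3.96\\
formula (\ref{gauss}) & 11.42 & 8.97 & 7.41 & 6.34 & 5.55 & 4.94\\
\hline
\end{tabular}
\end{center}

\noindent The sample is small and the larger bandwidths oversmooth, so this is only
an illustration. The best bandwidth in~\cite{BGIN} is $h=0.09$.

\section{Proofs}\label{secproofs}

Subsections \ref{subbl}--\ref{subproc} study the limit program through a periodic
version. The remaining subsections show that the error of $\fh$ nearly solves the
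periodic program.

The letters $C,c$ denote positive constants, $B(y,r)$ is a closed ball, and w.h.p.\
means with probability tending to one. We often use the Mecke
formula~\cite[Theorem~4.4]{LP}: for $H\ge0$, the expected sum of
$H(z_1,\dots,z_k,\Pi\setminus\{z_1,\dots,z_k\})$ over the $k$-tuples of distinct
points of $\Pi$ equals $\int EH(z_1,\dots,z_k,\Pi)\,dz_1\cdots dz_k$.

\subsection{Band-limited functions below a Poisson process}\label{subbl}

A {\it $(\rho_1,\rho_2)$-filter} is a real even Schwartz function $\psi$ such that
$\cF\psi$ equals one near $\rho_1\B$ and is supported in $\rho_2\B$. It satisfies
$\psi*u=u$ for $u\in\cE_{\rho_1}$. Hence there is a bounded function $\Psi$,
decreasing faster than any power, such that for all $u\in\cE_2$
\begin{equation}\label{max}
u^*(y)\triangleq\sup_{B(y,2)}(|u|+|\nabla u|)\le(\Psi*|u|)(y).
\end{equation}
In particular, stationary processes in $\cE_1$ with bounded $E|u(0)|$ are tight for
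locally uniform convergence. Testing against Schwartz functions shows that their
limits are in $\cE_1$. We also write $w^\sharp(y)\triangleq\sup_{B(y,1)}|w|$.

For $0<s\le1$, let $T_s(y)$ be the least $t$ such that every point of $B(y,1)$ is
within distance $s$ of the abscissa of a point of $\Pi$ of height at most $t$. The
field $T_s$ is stationary, with exponential tails and a finite range of dependence.
If $u$ lies below $\Pi$ over $B(y,2)$, then
\begin{equation}\label{top}
\sup_{B(y,1)}u\le T_s(y)+s\,u^*(y).
\end{equation}

Violated constraints can be repaired. Fix an even Schwartz function $\psi_0\ge0$ in
$\cE_{1/2}$ with $\psi_0(0)>0$ and $\int_{B(0,1)}\psi_0\ge1$. Put
$\nu_u(y)\triangleq\sup\{(u(x)-t)^+:(x,t)\in\Pi,\ |x-y|\le1\}$. Then
\begin{equation}\label{repair}
u-\psi_0*\nu_u\ \mbox{ lies below }\Pi,\qquad\mbox{and}\qquad
\nu_u\le(u-v)^\sharp\ \mbox{ for every $v$ lying below }\Pi .
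\end{equation}

Let $\T_L$ be the torus obtained from $[0,L)^d$, and $\Pi_L$ the part of $\Pi$ over
it. Until Subsection~\ref{subcoup}, $L$ is a free parameter tending to infinity.
The norm $\|\cdot\|_1$ and the integrals of periodic functions are taken over
$[0,L)^d$. Let $V_{L,\rho}$ be the space of $L$-periodic elements of $\cE_\rho$.
Relations (\ref{top}) and (\ref{repair}) also hold on the torus, with $\Pi_L$ in
place of $\Pi$.

\begin{lemma}\label{Lcut}
Fix $1\le\rho_1<\rho_2\le2$ and $r>d$. Let $\chi$ be smooth, with values in $[0,1]$
and support in $(0,L)^d$. If $u\in\cE_{\rho_1}$ lies below $\Pi$ over
${\rm supp}\,\chi$, there is $u^\circ\in V_{L,\rho_2}$ lying below $\Pi_L$ such that
\[
\|(u^\circ-\chi u)^\sharp\|_1\le C\,\|\nabla\chi\|_\infty
\int_{\R^d}\frac{|u(y)|\,dy}{(1+{\rm dist}(y,{\rm supp}\,\chi))^{r}},
\qquad C=C(d,\rho_1,\rho_2,r).
\]
\end{lemma}

\pf{Lcut} Let $\psi$ be a $(\rho_1,\rho_2)$-filter and $e=\psi*(\chi u)-\chi u$.
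Then $e(x)=\int\psi(x-y)(\chi(y)-\chi(x))u(y)\,dy$. The difference
$\chi(y)-\chi(x)$ is at most $\|\nabla\chi\|_\infty|x-y|$ in modulus, and vanishes
if $|x-y|<{\rm dist}(y,{\rm supp}\,\chi)$. So $\int_{\R^d}e^\sharp$ obeys the stated
bound. The periodization of $\psi*(\chi u)$ belongs to $V_{L,\rho_2}$ and differs
from $\chi u$ by the periodization of $e$. Heights are positive, so $\chi u$ lies
below $\Pi_L$. It remains to apply (\ref{repair}). \CQFD

\subsection{The periodic program}\label{subper}

Let $U_{L,\rho}$ maximize $\int u$ among the $u\in V_{L,\rho}$ lying below $\Pi_L$.
The volume preserving map
\begin{equation}\label{scale}
(x,t)\mapsto(\rho x,\rho^{-d}t)
\end{equation}
turns the program $(L,\rho)$ into the program $(\rho L,1)$. We therefore study
$\rho=1$ and drop this index. The results carry over to any sequence $\rho_L\to1$.

Let $m\triangleq\dim V_L\sim L^d$, and let $\cP$ be the feasible set. Use
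$|u|=2u^+-u$, (\ref{max}) and (\ref{top}) with a small fixed $s=s_0$. For
$u\in\cP$ this gives
\begin{equation}\label{apriori}
\|u\|_1\le4\int T_{s_0}-2\int u .
\end{equation}
Hence there is a constant $C_0$ such that, w.h.p.,
\begin{equation}\label{C0}
\|u\|_1\le C_0m\quad\mbox{for all }u\in\cP\mbox{ with }\textstyle\int u\ge-m .
\end{equation}
A {\it quadrature} is a nonnegative measure $\Lambda$ on $\T_L$ such that
$\int w\,d\Lambda=\int w\,dx$ for all $w\in V_L$.

\begin{lemma}\label{Lper}
The following hold for large $L$.
\begin{itemize}
\item[(i)] Almost surely $U_L$ is unique, its graph meets $\Pi_L$ in a set
$Z=\{(x_i,t_i)\}$ of $m$ points, and there are $\lambda_i>0$ such that
$\sum\lambda_i\delta_{x_i}$ is a quadrature. Given $Z$, the rest of $\Pi_L$ is a
unit Poisson process on $\{t>U_L^+(x)\}$.
\item[(ii)] Every quadrature satisfies $\Lambda(B(y,1))\le C$ and
$\Lambda(B(y,r_0))\ge c$ for all $y$, with $C,c,r_0$ depending only on $d$.
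\item[(iii)] $E\int U_L^+=m$ and $E\|U_L\|_1\le2m$.
\item[(iv)] For each $\eta>0$ there is $\delta>0$ such that, w.h.p., fewer than
$\eta m$ of the $\lambda_i$ are below $\delta$.
\end{itemize}
\end{lemma}

\pf{Lper}
\step1 By (\ref{apriori}), $\{u\in\cP:\int u\ge-1\}$ is compact, and only finitely
many constraints matter near it. So a solution exists, and by duality the integral
is a nonnegative combination of evaluations at its contact points. By analyticity,
evaluation at a uniform point almost surely avoids any given proper subspace of the
dual of $V_L$. Hence any $m$ functionals chosen among the integral and the
evaluations at abscissae of $\Pi_L$ are independent, and at least $m$ weights are
positive. Since heights have a density, no graph of an element of $V_L$ contains
$m+1$ points. So there are exactly $m$ contact points, and complementary slackness
gives uniqueness.

A set of $m$ points of $\Pi_L$ equals $Z$ if and only if its abscissae carry a
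quadrature and no other point lies under the interpolating graph. The Mecke formula
then yields the conditional law.

\step2 We have $\psi_0*\Lambda\equiv\int_{\R^d}\psi_0$. Since $\psi_0(0)>0$, this
gives the upper bound. The upper bound shows that, for large $r_0$, the mass
outside $B(y,r_0)$ contributes at most half of $(\psi_0*\Lambda)(y)$. The lower
bound follows. ({\sc Ghosh} \& {\sc Lebowitz}~\cite{GL} prove such bounds for
stealthy point processes.)

\step3 A point is in $Z$ if and only if it lies under the solution computed without
it. The Mecke formula gives $m=E\int U_L^+$. Also $\int U_L\ge0$, because
$0\in\cP$.

\step4 By (\ref{C0}) and Lemma~\ref{Lvol}(ii), the abscissae of $Z$ belong to a
symmetric set $H\subset\T_L^m$ with probability at most $o(1)+C_1^m|H|/L^{dm}$. Now
apply Lemma~\ref{Lquad} with $\kappa=1/(2C_1)$. \CQFD

\begin{lemma}\label{Lval}
$EU_L(0)\to\gamma_d$, and $\lim_{A\to\infty}\limsup_LE(|U_L(0)|-A)^+=0$. The
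supremum (\ref{limLP}) is attained by a process $U$ with $EU^+(0)=1$.
\end{lemma}

\pf{Lval}
\step1 Let $u$ be admissible and $1<\rho\le2$. Apply Lemma~\ref{Lcut} with functions
$\chi$ such that $\|\nabla\chi\|_\infty\to0$ and $\int\chi\sim L^d$. We obtain
\begin{equation}\label{transfer}
u^\circ\in V_{L,\rho}\ \mbox{ lying below }\Pi_L,\qquad E\|u^\circ-u\|_1=o(L^d).
\end{equation}
By (\ref{scale}), $\rho^d\liminf EU_{\rho L}(0)\ge Eu(0)$. Hence
$\liminf EU_L(0)\ge\gamma_d$.

\step2 The periodic extension of $(\Pi_L,U_L)$ is stationary, and these extensions
are tight by Lemma~\ref{Lper}(iii). Along any subsequence converging in law to some
$(\Pi,U)$, the limit $U$ is admissible. By (\ref{top}),
$E(U_L(0)-A)^+\le E(T_s(0)-A)^++Cs$ for all $s$. So $U_L^+(0)$ is uniformly
integrable and $EU^+(0)=\lim m/L^d=1$. Fatou's lemma for the negative parts gives
$\gamma_d\ge EU(0)\ge\limsup EU_L(0)$ along the subsequence. By step~1 these are
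equalities. Thus $E|U_L(0)|\to E|U(0)|$, which implies the uniform integrability.
\CQFD

\subsection{Stability of the periodic program}

Put $\cP(\sigma)\triangleq\{u\in\cP:\int u\ge\int U_L-\sigma m\}$.

\begin{lemma}\label{Lstab}
Let $\sigma=\sigma_L>0$ tend to zero. Then
$\ \sup_{u\in\cP(\sigma^2)}\|u-U_L\|_1=o_P(m)$.
\end{lemma}

\pf{Lstab}
\step1 Near optimal functions almost touch most of $Z$. Indeed, for $u\in\cP$,
\begin{equation}\label{slack}
\sum_{i=1}^m\lambda_i(t_i-u(x_i))=\int U_L-\int u ,
\end{equation}
and the terms are nonnegative. By Lemma~\ref{Lper}(iv), for fixed $\theta>0$,
\begin{equation}\label{touch}
\sup_{u\in\cP(C_0\sigma)}{\rm Card}\{i:\ t_i>u(x_i)+\theta\}=o_P(m).
\end{equation}

\step2 We show that, uniformly in $u\in\cP(\sigma^2)$,
\begin{equation}\label{notabove}
\int(u-U_L^+)^+=o_P(m).
\end{equation}
By (\ref{apriori}), the convex functional $\int u+\sigma\int(u-U_L^+)^+$ has a
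nonempty compact set of maximizers on $\cP$. A maximizer $v$ of largest $L_2$ norm
is a vertex of $\cP$, so its graph contains $m$ points of $\Pi_L$. Compare $v$ with
$U_L$ and use (\ref{apriori}) and (\ref{C0}). This shows that, w.h.p.,
$\|v\|_1\le C_0m$ and $v\in\cP(C_0\sigma)$. Comparing $v$ with $u$ gives
$\int(u-U_L^+)^+\le\int(v-U_L^+)^++\sigma m$. It is therefore enough to prove
(\ref{notabove}) for $v$.

Fix $\eta>0$. Consider the vertices $v'$ with $\|v'\|_1\le C_0m$ for which at least
$\eta m$ points satisfy $v'(x)<t\le v'(x)+\theta$. This strip has volume at most
$2\theta m$. By the Mecke formula, Lemma~\ref{Lvol}(ii) and the Poisson tail bound,
the expected number of such vertices is at most $C_1^m(2e\theta/\eta)^{\eta m}$. For
small $\theta$ there is w.h.p.\ none. With (\ref{touch}), this shows that w.h.p.\
the graph of $v$ contains all but at most $2\eta m$ points of $Z$.

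Now condition on $Z$ and fix $\kappa>0$. A vertex which misses $k\ge1$ given points
of $Z$, and contains the others, lies in an affine space of dimension $k$ determined
by $Z$. It is specified there by $k$ points of $\Pi_L\setminus Z$. Being feasible,
it has no point of $\Pi_L\setminus Z$ under its graph. Apply the Mecke formula with
Lemmas \ref{Lper}(i) and \ref{Lvol}(i). The expected number of vertices $v'$ with
$k\le2\eta m$, $\|v'\|_1\le C_0m$ and $\int(v'-U_L^+)^+\ge\kappa m$ is at most
\[
\sum_{1\le k\le2\eta m}\binom mk\frac{(2\pi C_0m)^k}{k!}\,e^{-\kappa m}
\le\exp\big\{m\,(C\eta\log(1/\eta)-\kappa)\big\}.
\]
This tends to zero if $\eta$ is small, and (\ref{notabove}) follows.

\step3 We show that, uniformly in $u\in\cP(\sigma^2)$,
\begin{equation}\label{notbelow}
\int u^+\ge\int U_L^+-o_P(m).
\end{equation}
Let $w$ maximize the concave functional $\int u-\sigma\int u^+$ on $\cP$, with least
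$L_2$ norm among the maximizers. Comparison with $U_L$ gives $\int w^+\le\int U_L^+$
and, w.h.p., $w\in\cP(C_0\sigma)$. Adding a point above the graph of $w$ does not
change $w$. So (\ref{touch}) and the Mecke formula give, for each $\theta>0$,
\[
m-o(m)\le E\,{\rm Card}\{(x,t)\in\Pi_L:\ t\le w(x)+\theta\}\le E\int(w+\theta)^+ .
\]
Since $E\int U_L^+=m$, the nonnegative variable $\int U_L^+-\int w^+$ has mean
$o(m)$. Comparison of $w$ with $u$ gives $\int u^+\ge\int w^+-\sigma m$, whence
(\ref{notbelow}).

\step4 Choose $u\in\cP(\sigma^2)$ measurably at maximal $L_1$ distance from $U_L$.
By (\ref{notabove}) and (\ref{notbelow}), $\|u^+-U_L^+\|_1=o_P(m)$. Translate both
functions by an independent uniform $y\in\T_L$. By (\ref{apriori}) the translated
pairs are tight, and any limit $(u',U')$ consists of analytic functions with equal
positive parts.

By Lemma~\ref{Lper}(ii), $B(y,r_0)$ contains an abscissa of $Z$. So the maximum of
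$U_L$ on this ball is at least the lowest height over it, which is exponential with
a fixed parameter. Hence $U'$ is almost surely positive on an open set, and $u'=U'$
by analyticity. Thus $u(y)-U_L(y)\to0$ in probability. Finally,
\[
(u-U_L)^+\le|u^+-U_L^+|+\min\{|u-U_L|,\,|U_L|\},
\]
and the integral of the last term has mean $o(m)$ by Lemma~\ref{Lval}. Since
$\|u-U_L\|_1\le2\int(u-U_L)^++\sigma^2m$, the lemma follows. \CQFD

\subsection{Proof of Theorem \ref{Tproc}}\label{subproc}

\step1 Let $U$ be any maximizer in (\ref{limLP}), and let $\rho_L\ge1$ tend to one.
If $\rho_L'\ge\rho_L$ tends to one slowly enough, then (\ref{transfer}) holds for
$u=U$ and $\rho=\rho_L'$. Both $U^\circ$ and $U_{L,\rho_L}$ are feasible for the
program $(L,\rho_L')$. By Lemma~\ref{Lval}, their optimality gaps have mean
$o(L^d)$. Lemma~\ref{Lstab} gives
\begin{equation}\label{conv}
\|U_{L,\rho_L}-U\|_1=o_P(L^d).
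\end{equation}

\step2 Let $U,U'$ be two maximizers, made conditionally independent given $\Pi$. The
pair is stationary, and (\ref{conv}) implies $E\min\{1,|U(0)-U'(0)|\}=0$. So $U=U'$.
Taking for $U'$ a conditional copy of $U$ shows that $U$ is a function of $\Pi$.
Uniqueness follows, and $U$ is ergodic because $\Pi$ is. Lemma~\ref{Lval} gives
$EU^+(0)=1$, and $\gamma_d\in[0,1]$ since $0$ is admissible.

If $U(0)$ had an atom, then with positive probability a level set of $U$ would have
positive measure, and $U$ would be constant. A constant lying below $\Pi$ is
nonpositive, whereas $U$ is almost surely positive somewhere, by ergodicity. So
$F_d$ is continuous. \CQFD

By (\ref{conv}) and stationarity, $U_L(0)$ converges in law to $U(0)$. By the ergodic
theorem, $\int U_{L,\rho_L}=(\gamma_d+o_P(1))L^d$. With Lemma~\ref{Lstab} we obtain
the following criterion. For random $u\in V_{L,\rho_L}$ lying below $\Pi_L$,
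\begin{equation}\label{crit}
\int u\ge(\gamma_d-o_P(1))L^d\quad\Longrightarrow\quad\|u-U\|_1=o_P(L^d).
\end{equation}

\subsection{Coupling and first properties of $\fh$}\label{subcoup}

From now on $L$ is given by (\ref{scales}), and $r$ is a large integer depending only
on $d$ and $\tau$. For a $(\rho_1,\rho_2)$-filter $\psi$, put
$\psi_L\triangleq L^d\psi(L\,\cdot)$. Its transform equals one for $|\xi|\le\rho_1M$
and zero for $|\xi|\ge\rho_2M$. By A1, $\|f-\psi_L*f\|_\infty\le CL^{-\beta}$. Hence
(\ref{band}) gives
\begin{equation}\label{bias}
\|f-\psi_L*f\|_\infty=o(\eps),\qquad h^\beta\le\eps^{1-o(1)} .
\end{equation}

Let $\widehat\mu\triangleq\sum\alpha_i\delta_{X_i}$. By linear programming duality
there is a nonnegative measure $\Lh$, carried by the $X_i$ with $\fh(X_i)=Y_i$, such
that
\begin{equation}\label{dual}
(K_h*\Lh)(X_j)\le1\ \mbox{ for all }j,\quad\mbox{with equality if }\alpha_j>0 .
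\end{equation}

\begin{lemma}\label{Lmass}
For any data with $0\le Y_i\le f_{\max}$, the measures $\widehat\mu$ and $\Lh$ give
mass at most $Ch^d$ to every ball of radius $h$. Consequently their total masses are
bounded, and the derivatives of order $k\ge0$ of $\fh$ and $K_h*\Lh$ are
$O(h^{-k})$.
\end{lemma}

\pf{Lmass} The bound on $\Lh$ follows from (\ref{dual}) and $K>0$. Suppose that
$\alpha_j>0$. By this bound, the mass of $\Lh$ outside $B(X_j,Ch)$ contributes at
most $1/2$ to $(K_h*\Lh)(X_j)=1$. So this ball contains some $X_i$ with
$\fh(X_i)=Y_i\le f_{\max}$. As $K>0$, we get $\widehat\mu(B(X_j,2h))\le C'h^d$. \CQFD

We now construct the sample. Put $\Phi(x,y)\triangleq\int_y^{f(x)}\phi(x,z)\,dz$ for
$(x,y)\in S$. Rank the points of $\Pi_L$ by increasing values of $L^dt/\Phi(x/L,0)$.
These values form a unit Poisson process on $(0,\infty)$. Let $\Gamma$ be the
$(N+1)$th, and put $\eps'\triangleq L^d/\Gamma=\eps(1+o_P(1))$. Label the first $N$
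points $(x_i,t_i)$ in random order, and define
\[
X_i=x_i/L,\qquad\Phi(X_i,Y_i)=\eps't_i .
\]
Given $\Gamma$, the pairs $(X_i,\eps't_i)$ are independent and uniform under the
graph of $\Phi(\cdot,0)$. So the $(X_i,Y_i)$ have the required law. All other points
of $\Pi_L$ satisfy $\eps't\ge\Phi(x/L,0)$. Therefore, if
\[
\Delta(x)\triangleq\Phi\big(x,\min\{\fh(x),f(x)\}\big)/\eps' ,
\]
then $\Delta(\cdot/L)$ lies below $\Pi_L$.

The sets $\{(x,y):x\in Q,\ y>P(x)\}$, where $Q$ is a cube and $P$ a polynomial of
degree less than $r$, form a Vapnik--Chervonenkis class. By the net theorem for such
classes~\cite{BEHW}, with probability $1-O(N^{-2})$,
\begin{equation}\label{net}
\mbox{each of these sets of probability at least $C\log N/N$ contains an observation.}
\end{equation}
Let $\cG$ be the event that (\ref{net}) holds and $\eps/2\le\eps'\le2\eps$. It has
probability $1-O(N^{-2})$. On $\cG$, all terms $o(\cdot)$ below are non-random.

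Property (\ref{net}) implies, for large $N$,
\begin{equation}\label{crude}
\fh\ge f-1/\log N\quad\mbox{on }\Omega .
\end{equation}
Otherwise Lemma~\ref{Lmass} would give an empty set of the above form, with $Q$ of
side $ch/\log N$, $P$ constant, and probability at least $ch^d/\log^{d+1}N$.

Choose functions $p_N,q_N$ on $\R^d$, with values in a fixed compact subset of
$(0,\infty)$ and spectrum in $B(0,h^{-1/2})$, such that $p_N$ and $1/q_N$ tend to
$\phi_0$ uniformly on $\Omega$ and
\begin{equation}\label{pq}
p_N(x)\le\phi(x,y)\le1/q_N(x)\quad\mbox{for }x\in\Omega,\ \ f(x)-1/\log N\le y\le f(x).
\end{equation}
To obtain them, extend $\phi_0$ and $1/\phi_0$ to uniformly continuous functions,
filter, and subtract constants tending to zero. On $\cG$,
\begin{equation}\label{sand}
p_N(f-\fh)^+\le\eps'\Delta\le(f-\fh)^+/q_N\quad\mbox{on }\Omega .
\end{equation}

Finally, the error is nearly band-limited. Fix $\rho\in(1,2)$ and a
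$(\rho_1,\rho_2)$-filter $\psi$ with $1<\rho_1<\rho_2<\rho$. Lemmas \ref{Lmass} and
\ref{Lmult}(a) give $\|\fh-\psi_L*\fh\|_\infty=o(\eps)$. Define $u_N(L\,\cdot)$ as
$p_N\cdot(\psi_L*(f-\fh))/\eps'$ minus a suitable constant tending to zero. By
(\ref{bias}), on $\cG$ and for large $N$,
\begin{equation}\label{uN}
u_N\in\cE_\rho,\qquad\|u_N\|_\infty\le C/\eps,\qquad
0\le p_N(f-\fh)/\eps'-u_N(L\,\cdot)\le o(1)\ \mbox{ on }\R^d .
\end{equation}
By (\ref{sand}), $u_N$ lies below $\Pi$ over $[0,L)^d$.

\subsection{Upper bound for $\fh$}

Put $\Omega_k\triangleq[k\sqrt h,1-k\sqrt h]^d$ and
$I_k\triangleq\int_{\Omega_k}|\fh-f|$. The next lemma says that $\fh$ minimizes the
area locally as well as globally. This is what removes the effect of the edges and of
the variations of $\phi_0$.

\begin{lemma}\label{Lupper}
Fix $\rho\in(0,1)$ and constants $A$, $A_j$. Let $v\in\cE_\rho$ lie below $\Pi$, with
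$\|v\|_\infty\le A$. Let $\chi\ge0$ be supported in $\Omega_{k+1}$, with
$|\partial^j\chi|\le A_jh^{-|j|/2}$ for all multi-indices $j$. Then on $\cG$,
uniformly in $k\ge0$, $\chi$ and $v$,
\[
\int\chi\,(\fh-f)\le-\eps'\int\chi\,q_N\,v(L\,\cdot)+h^{1/3}I_k+o(\eps).
\]
\end{lemma}

\pf{Lupper}
\step1 Let $\psi'$ be a $(\rho/2,\rho)$-filter, and put
$g=\psi'_L*f-\eps'q_Nv(L\,\cdot)$. If $\fh(X_i)=Y_i$, then (\ref{crude}) and
(\ref{pq}) give $\eps'v(x_i)\le\eps't_i\le(f(X_i)-Y_i)/q_N(X_i)$. By (\ref{bias}),
\begin{equation}\label{contact}
w\triangleq\fh-g\le o(\eps)\quad\mbox{on the support of }\Lh .
\end{equation}

We claim that $g=K_h*\mu_0$ for a function $\mu_0$ with $\|\mu_0-f\|_\infty=o(1)$.
Let $f_0=\psi'_{1/h}*f$. Since $\psi'=K*G_0$ for a Schwartz function $G_0$ of integral
one, $f_0$ is the convolution of $K_h$ with a function tending uniformly to $f$. The
difference $g-f_0$ is bounded by $C(h^\beta+\eps)\le\eps^{1-o(1)}$. It is unchanged by
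convolution with $\psi_L$ when $\psi$ is a $(\rho_1,\rho_2)$-filter with
$\rho<\rho_1<\rho_2<1$. By Lemma~\ref{Lmult}(c), it is the convolution of $K_h$ with a
function bounded by $\eps^{1-\rho_2^a-o(1)}=o(1)$. The claim follows.

\step2 The function $F=\chi\,(1-K_h*\Lh)$ is nonnegative at all the $X_i$, and its
derivatives of order $r$ are $O(h^{-r})$. We show that $\int F\mu_0\ge-o(\eps)$.

If a polynomial $P$ of degree less than $r$ is nonnegative on an $\eta$-net of the unit
cube, then $P^-\le C\eta\int|P|$ there, by equivalence of norms. So for a small fixed
$\eta$, its integral against any weight with values in $[f_{\min}/2,2f_{\max}]$ is
nonnegative. By (\ref{net}), $\Omega$ can be divided into cubes of side
$\ell\asymp(\log N/N)^{1/d}$, in each of which the $X_i$ form an $\eta\ell$-net. In each
cube, apply the preceding remark to the Taylor polynomial of $F$ increased by
$C(\ell/h)^r$. This gives $\int F\mu_0\ge-C(\ell/h)^r$, and $(\ell/h)^r=o(\eps)$.

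By (\ref{dual}), $\int F\,d\widehat\mu=0$. Let $\mu=\widehat\mu-\mu_0\,dx$, so that
$w=K_h*\mu$. We have shown that $\int F\,d\mu\le o(\eps)$. As $K$ is even, this reads
\[
\int_{\R^d}K_h*(\chi\mu)\,dx\le\int K_h*(\chi\mu)\,d\Lh+o(\eps).
\]
Put $e=K_h*(\chi\mu)-\chi w$. Using (\ref{contact}), we obtain
\begin{equation}\label{comm}
\int\chi w\le\int|e|\,(dx+d\Lh)+o(\eps).
\end{equation}

\step3 We have $e(x)=\int K_h(x-y)(\chi(y)-\chi(x))\,d\mu(y)$, and $|\mu|$ gives mass
$O(h^d)$ to balls of radius $h$. Expand $\chi$ at $x$ and put $K_h^j(x)=(x/h)^jK_h(x)$.
Then
\[
|e|\le C\sqrt h\ {\bf 1}_{\Omega_{k+1}}\sum_{0<|j|<r}|K_h^j*\mu|+Ch^{r/2}.
\]
The last term is $o(\eps)$, and so is the integral of $|e|$ outside $[-1,2]^d$. Apply
Lemma~\ref{Lmult}(a,b) with a filter having $\rho_1>1$. It gives
$K_h^j*\mu=G*w+o(\eps)$ uniformly, with $G$ of order zero in the sense of that lemma.
Since $w$ is bounded, its values outside $\Omega_k$ contribute $o(\eps)$ to $G*w$ on
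$\Omega_{k+1}$. By Lemma~\ref{Lmass},
$\sup_y\int|G(x-y)|\,(dx+d\Lh(x))\le\eps^{-o(1)}$. So the right side of (\ref{comm}) is
at most
\[
\sqrt h\,\eps^{-o(1)}(I_k+C\eps)+o(\eps)\le h^{1/3}I_k+o(\eps).
\]
The definition of $g$ and (\ref{bias}) complete the proof. \CQFD

\subsection{Lower bound for $\fh$}

Let $k_0\triangleq2\lceil\log_2N\rceil$, so that $\Omega^\circ\subset\Omega_{k_0+2}$ for
large $N$. For $k\le k_0$, let $\chi_k$ be as in Lemma~\ref{Lupper}, with values in
$[0,1]$ and equal to one on $\Omega_{k+2}$.

\begin{lemma}\label{Llower}
There is $s>0$ such that, with $\overline T\triangleq L^{-d}\int_{[0,L]^d}T_s$, we have
on $\cG$
\[
I_{k_0}\le C\eps(1+\overline T),\qquad
\int_{\Omega\setminus\Omega^\circ}(f-\fh)^+=o(\eps).
\]
\end{lemma}

\pf{Llower}
\step1 Integrate (\ref{top}) for $u_N$ over $L\Omega_{k+1}$, and use (\ref{max}) and
(\ref{uN}). Points outside $L\Omega_k$ are at distance at least
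$L\sqrt h\ge h^{-1/2}$, so they contribute negligibly to $\Psi*|u_N|$. Hence
\[
\int_{\Omega_{k+1}}(f-\fh)^+\le C\eps\overline T+CsI_k+o(\eps),
\]
with $C$ independent of $s$. Take $s$ small, and apply Lemma~\ref{Lupper} with $v=0$:
\[
I_{k+2}\le2\int\chi_k(f-\fh)^++\int\chi_k(\fh-f)\le C\eps(1+\overline T)+\tfrac12I_k .
\]
Since $I_0\le C$ and $2^{-k_0/2}\le1/N\le\eps$, iteration gives the first bound.

\step2 Cover $\Omega\setminus\Omega^\circ$ by $O(h^{1/12-d})$ cubes $Q\subset\Omega$ of
side $h^{1+1/(4d)}$. By Lemma~\ref{Lmass}, on each $Q$ there is a polynomial $P$ of
degree less than $r$ with $\fh\le P\le\fh+Ch^{r/(4d)}$. No observation over $Q$ lies
above $P$, so (\ref{net}) gives $\int_Q(f-P)^+\le C\log N/N$. Summing over the cubes, we
get the bound $Ch^{1/12}\log N/(Nh^d)+Ch^{r/(4d)}=o(\eps)$. \CQFD

\subsection{Proof of Theorem \ref{Texp}}

Define $\zeta$ by $\zeta(L\,\cdot)=\chi_{k_0}p_N(f-\fh)/\eps'$.

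\step1 For each $\eta>0$ there are $\rho<1$ and a bounded stationary ergodic
$v\in\cE_\rho$, lying below $\Pi$, with $Ev(0)\ge\gamma_d-\eta$. To see this, take
$1/2<\rho_1<\rho<1$. By Theorem~\ref{Tproc} and (\ref{scale}), there is a translation
covariant function $v_1\in\cE_{\rho_1}$ of $\Pi$, lying below $\Pi$, with mean
$\rho_1^d\gamma_d$. Truncate $v_1$ at $\pm A$ and convolve it with a
$(\rho_1,\rho)$-filter. The result $v_2$ is bounded, and
$E(v_2-v_1)^\sharp(0)\le CE(|v_1(0)|-A)^+$. Put $v=v_2-\psi_0*\nu_{v_2}$, and note that
$\nu_{v_2}\le\|v_2\|_\infty$. By (\ref{repair}), $v$ has the required properties if
$\rho_1$ is close to one and $A$ is large.

By Bernstein's inequality for the derivatives of $p_N$, Lemma~\ref{Lupper} applies to
$\chi=\chi_{k_0}p_N$ and this $v$. We have $p_Nq_N\to1$ uniformly on $\Omega$, and
$I_{k_0}=O_P(\eps)$ by Lemma~\ref{Llower}. The ergodic theorem gives
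$\int\zeta\ge(\gamma_d-\eta-o_P(1))L^d$. Since $\eta$ is arbitrary,
\begin{equation}\label{zopt}
\int\zeta\ge(\gamma_d-o_P(1))L^d .
\end{equation}

\step2 Fix $1<\rho<\rho'<2$. Apply Lemma~\ref{Lcut} to $u_N\in\cE_\rho$ and to
$\chi_{k_0}(\cdot/L)$, whose gradient is $O(\sqrt h)$. The integral in that lemma is
$O_P(L^d)$. Indeed, over $L\Omega_{k_0}$ this follows from Lemma~\ref{Llower}, and
elsewhere $|u_N|\le C/\eps$ while the distance to the support is at least $h^{-1/2}$.
By (\ref{uN}), we obtain $u^\circ\in V_{L,\rho'}$ lying below $\Pi_L$ with
\begin{equation}\label{zclose}
\|(u^\circ-\zeta)^\sharp\|_1=o_P(L^d).
\end{equation}
This holds for every fixed $\rho'>1$, hence also for some sequence
$\rho'=\rho_N\downarrow1$. By (\ref{zopt}) and (\ref{crit}),
$\|\zeta-U\|_1=o_P(L^d)$. Finally, $\chi_{k_0}=1$ on $\Omega^\circ$, and
$p_N/\eps'=(1+o_P(1))\phi_0/\eps$ uniformly. \CQFD

\subsection{Proof of Theorem \ref{Tsparse}}

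\step1 Let $I=\{i:\fh(X_i)=Y_i\}$ and $J=\{j:\alpha_j>0\}$. Since $\alpha$ is a vertex,
the matrix $(K_h(X_i-X_j))_{i\in I,j\in J}$ has rank $|J|$. Its range contains
$(Y_i)_{i\in I}$. Given the $X_i$, the $Y_i$ have a joint density, so $|I|>|J|$ has
probability zero. Thus $n(\alpha)=|I|$ almost surely.

Let $\alpha^{(i)}$ and $\fh^{(i)}$ be the solution of (\ref{LP}) when $Y_i$ is replaced
by zero. By convexity, $\alpha=\alpha^{(i)}$ if $i\notin I$. Almost surely, $i\in I$ if
and only if $Y_i>\fh^{(i)}(X_i)$.

\step2 We prove that $En(\alpha)\le(1+o(1))D$. A new observation falls above $\fh$ with
conditional probability $\eps'\int_\Omega\Delta$. By (\ref{sand}), Theorem~\ref{Texp},
Lemma~\ref{Llower} and ergodicity, $\int_\Omega\Delta\to EU^+(0)=1$ in probability. On
$\cG$ this integral is at most $C(1+\overline T)$, which is uniformly integrable. So the
unconditional probability is $(1+o(1))\eps$. The same holds for $N-1$ observations and
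the bandwidth $h_N$.

If $\alpha^{(i)}_i=0$, then $\fh^{(i)}$ is the estimate computed from the other $N-1$
observations. Hence
\[
P\{i\in I,\ \alpha_i^{(i)}=0\}\le(1+o(1))\eps .
\]
Next, condition on all the data except $Y_i$. Suppose that $\alpha_i^{(i)}>0$ and that
the other observations satisfy (\ref{net}). Then (\ref{crude}) holds for $\fh^{(i)}$, so
$i\in I$ has conditional probability at most $C/\log N$. If $i\notin I$, then
$\alpha_i=\alpha_i^{(i)}>0$. Therefore
\[
P\{i\in I,\ \alpha_i^{(i)}>0\}\le\frac{C'}{\log N}\,P\{\alpha_i>0\}+O(N^{-2}).
\]
Summing over $i$ gives $En(\alpha)\le(1+o(1))D+o(1)En(\alpha)$, as required.

\step3 Consider the contact set and the weights of the periodic program $(L,\rho_N)$.
By (\ref{slack}), (\ref{zopt}), (\ref{zclose}) and Lemma~\ref{Lper}(ii), the weighted sum
of $|t-\zeta(x)|$ over its contact points is $o_P(D)$. Fix $\theta>0$. On $\cG$ we have
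$\zeta\le\Delta(\cdot/L)$. So by Lemma~\ref{Lper}(iv), at least $(1-o_P(1))D$ points of
$\Pi_L$ satisfy $t\le\Delta(x/L)+\theta$. On $\cG$ they all correspond to observations,
because $\eps'(\Delta+\theta)=o(1)$ by (\ref{crude}).

Suppose that $\cG$ holds and that such an observation has index $i\notin I$. Then
$\fh=\fh^{(i)}$ and
\[
0\le\Phi(X_i,Y_i)-\Phi\big(X_i,\min\{\fh^{(i)}(X_i),f(X_i)\}\big)\le2\theta\eps .
\]
The pair $(X_i,\Phi(X_i,Y_i))$ has density at most one, and $\fh^{(i)}$ does not involve
$Y_i$. So the displayed event has probability at most $2\theta\eps$, and the expected
number of such indices is at most $2\theta D$. It follows that
$E(1-n(\alpha)/D)^+\le2\theta+o(1)$. Letting $\theta\to0$ and using step~2, we obtain
$E|n(\alpha)/D-1|\to0$. \CQFD

\subsection{Proofs of Theorem \ref{Tfour} and of the corollaries}

\step1 Let $\psi$ be a $(1/2,1)$-filter and
$\theta_N=\|f-\psi_L*f\|_\infty/(C_f\eps')=o_P(1)$. The trigonometric polynomials of
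degree $M$ are the functions
\[
g=\psi_L*f-C_f\eps'\big(u(L\,\cdot)+\theta_N\big),\qquad u\in V_L .
\]
Here $Y_i=f(X_i)-C_f\eps't_i$. So $u=U_L-2\theta_N$ gives a polynomial covering the
sample. Conversely, if $g$ covers the sample, then $u$ lies below all points of $\Pi_L$
of height less than $f_{\min}/(C_f\eps')$.

For fixed $s$, $\max T_s=O_P(\log L)$ is w.h.p.\ less than this height. Then
(\ref{top}) and (\ref{apriori}) hold for all such $u$, and (\ref{top}) gives
$\nu_u\le su^*$. So $\gh$ exists, and the corresponding $u$ satisfies
$\int u\ge\int U_L-o_P(L^d)$ and $\|u\|_1=O_P(L^d)$. As $s$ is arbitrary,
$\|\nu_u\|_1=o_P(L^d)$. Apply (\ref{crit}) to $u-\psi_0*\nu_u$. We obtain
\[
\int_\Omega\Big|\frac{f(x)-\gh(x)}{C_f\,\eps}-U(Lx)\Big|\,dx\to0\quad\mbox{in probability},
\]
with the same process $U$ as in Theorem~\ref{Texp}. Hence
$\int_{\Omega^\circ}|\fh-\gh|=o_P(\eps)$.

\step2 Corollary~\ref{CL1} follows from Theorem~\ref{Texp} and the ergodic theorem,
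since $E|U(0)|=2-\gamma_d$ and $\phi_0$ is continuous. With step~1, it proves
Theorem~\ref{Tfour}.

\step3 By Theorem~\ref{Texp}, for each $\eta>0$,
\[
\int_\Omega P\big\{|\phi_0(x)(f(x)-\fh(x))/\eps-U(Lx)|>\eta\big\}\,dx\to0 .
\]
As $U(Lx)$ has the continuous distribution function $F_d$, the first part of
Corollary~\ref{Claw} follows. By Lemma~\ref{Lmass} and Corollary~\ref{CL1},
$\sum\alpha_i=\int_{\R^d}\fh\to C_f$ in probability. Theorem~\ref{Tsparse} then gives
$\widehat\eps/(C_f\eps)\to1$ in probability, which proves the second part. \CQFD

\section{Appendix}

The first two lemmas use the notation of Subsection~\ref{subper}, with $L$ large. Any
orthonormal basis $(e_j)$ of $V_L$ satisfies $\sum_je_j^2\equiv m/L^d\le2$.

\begin{lemma}\label{Lvol}
(i) Let $W\subset V_L$ be a subspace of dimension $k\ge1$, and let $u_0\in V_L$ and
$A>0$. The $k$-tuples of points of $\T_L\times\R$ lying on the graph of some
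$u\in u_0+W$ with $\|u\|_1\le A$ form a set of measure at most $(2\pi A)^k$.

(ii) There is a constant $C_1$ with the following property. For any symmetric measurable
$H\subset\T_L^m$, the expected number of $m$-point subsets of $\Pi_L$ with abscissae in
$H$, lying on the graph of some $u\in V_L$ with $\|u\|_1\le C_0m$, is at most
$C_1^m|H|/L^{dm}$.
\end{lemma}

\pf{Lvol}
\step1 Identify $W$ with $\R^k$ through an orthonormal basis $(e_j)$. Let $\mathcal K$ be
its $L_1$ unit ball, and let $J(x)=|\det(e_j(x_i))|$ for $x\in\T_L^k$. The polar body
$\mathcal K^\circ$ is the zonoid with support function $\|\cdot\|_1$, and its volume is
$(2^k/k!)\int J$ \cite[Section~5.3]{Sch}. The Blaschke--Santal\'o inequality
\cite[Chapter~10]{Sch} states that $|\mathcal K|\,|\mathcal K^\circ|\le\omega_k^2$. Since
$\omega_k^2\le(2\pi)^k/k!$,
\begin{equation}\label{santalo}
|\mathcal K|\int J\le\pi^k .
\end{equation}
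The functions $u$ in (i) lie in a translate of $2A\mathcal K$. For given abscissae $x$,
their values fill a volume at most $(2A)^k|\mathcal K|J(x)$. This proves (i).

\step2 Take $W=V_L$. Then $\int J^2=m!$, and $J\le2^{m/2}$ by Hadamard's inequality. So
(\ref{santalo}) gives $|\mathcal K|J(x)\le(2\pi)^m/m!$ for every $x$. By the Mecke
formula, the expectation in (ii) is at most $|H|(2\pi C_0m)^m/(m!)^2$. \CQFD

\begin{lemma}\label{Lquad}
For all $\eta,\kappa\in(0,1)$ there is $\delta>0$ with the following property. For large
$L$, the probability that $m$ independent uniform points of $\T_L$ carry a quadrature
$\Lambda=\sum\lambda_i\delta_{x_i}$ with at least $\eta m$ weights below $\delta$ is at
most $\kappa^m$.
\end{lemma}

\pf{Lquad} We show that, if such a quadrature exists, then a fixed fraction of the nodes
lie in a very small set determined by other nodes. Constants may depend on $\eta$ but not
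on $\delta$.

\step1 Fix $\rho>0$ so small that the orthogonal complement $V'$ of $V_{L,\rho}$ in
$V_{L,1-\rho}$ has dimension at least $(1-\eta/2)m$. For $J\subset\{1,\dots,m\}$, let
$W_J$ be the space of $w\in V'$ vanishing at all $x_j$, $j\in J$. Let $Q_J$ be the sum of
the squares of an orthonormal basis of $W_J$, and let
$\overline Q_J(y)=\max_{B(y,r_0)}Q_J$. Then $Q_J\in\cE_2$, $\,0\le Q_J\le2$, and $Q_J$
decreases when $J$ increases.

Let $G=\{i:\lambda_i\ge\delta\}$. Then $\int Q_G=\dim W_G\ge\eta m/2$. By
Lemma~\ref{Lper}(ii),
\[
|B(0,r_0)|\int\overline Q_G\,d\Lambda\ge\int Q_G(y)\,\Lambda(B(y,r_0))\,dy\ge cm .
\]
The total mass of $\Lambda$ is $L^d$. So for some $c_1>0$, the nodes with
$\lambda_i\ge c_1$ and $\overline Q_G(x_i)\ge c_1$ have total weight at least $c_1m$. We
take $\delta<c_1$, so that these nodes have indices in $G$.

Let $\varphi\in V_{L,\rho}$ be the periodization of $\psi_0(\rho\,\cdot)$. Let $I$ index
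a maximal $r_1$-separated subset of these nodes. The constant $r_1$ is chosen so large
that $\sum_{j\in I,\,j\ne i}\varphi(x_i-x_j)\le\psi_0(0)/2$ for $i\in I$. By
Lemma~\ref{Lper}(ii), $|I|\ge2c_2m$ for some $c_2>0$. Put $J=G\setminus I$.

\step2 Let $w\in W_J$. Put $a_i=\lambda_iw(x_i)$ and
$q=\sum_{i\in I}a_i\varphi(\cdot-x_i)$. Then $qw\in V_L$ and $\int qw=0$. Since $\Lambda$
is a quadrature,
\[
\sum_{i\in I}a_iq(x_i)=-\sum_{i\notin G}\lambda_iq(x_i)w(x_i).
\]
By diagonal dominance, the left side is at least $\frac12\psi_0(0)\sum_Ia_i^2$. By the
Cauchy--Schwarz inequality and separation, $q^2\le C\sum_Ia_i^2\varphi(\cdot-x_i)$, so
that $\int q^2d\Lambda\le C\sum_Ia_i^2$. Applying the Cauchy--Schwarz inequality to the
right side, we get
\[
\sum_{i\in I}w(x_i)^2\le C\sum_{i\notin G}\lambda_iw(x_i)^2 .
\]
Summing over an orthonormal basis of $W_J$ gives $\sum_IQ_J(x_i)\le C\delta m$. Hence at
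least $c_2m$ of the nodes indexed by $I$ lie in
\[
H_J=\{y:\ Q_J(y)\le C'\delta,\ \ \overline Q_J(y)\ge c_1\},
\]
a set which depends only on $(x_j)_{j\in J}$.

\step3 The functions $Q\in\cE_2$ with $0\le Q\le2$ and $\max_{B(0,r_0)}Q\ge c_1$ form a
compact set for locally uniform convergence. Each is analytic and nonzero, so its zero
set is null. Therefore the measure of $\{y\in B(0,1):Q(y)\le C'\delta\}$ tends to zero
with $\delta$, uniformly in $Q$. Cover $H_J$ by $O(L^d)$ unit balls centred in $H_J$.
This gives $|H_J|\le\vartheta(\delta)L^d$, where $\vartheta$ is non-random, does not
depend on $L$ or $J$, and tends to zero with $\delta$.

There are at most $3^m$ pairs of disjoint index sets. For each pair, condition on the
nodes of the first set. The probability in the statement is thus at most
$3^m\vartheta(\delta)^{c_2m}$, which is below $\kappa^m$ for small $\delta$. \CQFD

In the last lemma, $L$ and $\eps$ are given by (\ref{scales}). A sequence of functions
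$G=G_N$ is {\it of order} $s$ if, for every $k$,
$\ \sup_xh^d(1+|x|/h)^k|G(x)|\le\eps^{s-o(1)}$.

\begin{lemma}\label{Lmult}
Let $\psi$ be a $(\rho_1,\rho_2)$-filter, $j$ a multi-index, and
$K_h^j(x)=(x/h)^jK_h(x)$. Then:
\begin{itemize}
\item[(a)] $K_h^j-\psi_L*K_h^j$ is of order $\rho_1^a$;
\item[(b)] $\psi_L*K_h^j=G*K_h$ with $G$ of order $0$;
\item[(c)] $\psi_L=G*K_h$ with $G$ of order $-\rho_2^a$.
\end{itemize}
\end{lemma}

\pf{Lmult} All derivatives of $\cF K$ are bounded. Apply on unit balls the interpolation
inequality $\|\partial^jg\|_\infty\le C\|g\|_\infty^{1-|j|/k}\|g\|_{C^k}^{|j|/k}$, with
$k$ large. By B2 we obtain, for every $\eta>0$ and every $j$,
\[
|\partial^j\cF K(\xi)|\le C_{j,\eta}\,e^{-(b-\eta)|\xi|^a},\qquad
\cF K(\xi)\ge c_\eta\,e^{-(b+\eta)|\xi|^a}.
\]
Put $R=hM$, so that $e^{-bR^a}=1/(Nh^d)=\eps^{1+o(1)}$. The function
$\Theta(\xi)=\cF\psi(\xi/(hL))$ has uniformly bounded derivatives of each order. It equals
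one for $|\xi|\le\rho_1R$ and zero for $|\xi|\ge\rho_2R$. After rescaling by $h$, the three
functions to be bounded have Fourier transforms proportional to
\[
(1-\Theta)\,\partial^j\cF K,\qquad\Theta\,\partial^j\cF K/\cF K,\qquad\Theta/\cF K .
\]
Every derivative of these has $L_1$ norm at most $\exp\{-(s-o(1))bR^a\}$, with
$s=\rho_1^a$, $0$ and $-\rho_2^a$ respectively. Fourier inversion gives the result. \CQFD

\end{document}
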